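# ON THE EXTENDED MONOTONICITY OF PARAMETRIC EQUATIONS AND THE ADMISSIBLE SIZE OF MATRIX CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Popov's method for correcting improper problems assumes that a parametric mapping $A(x,y)$ is one block of a jointly monotone mapping. For finitely many parameters ranging over an open convex set, a necessary and sufficient condition for this is given. It is applied to the family $A(H,y)=y+Hy$, whose parameter is a real $m\times m$ matrix. On balls of the Frobenius norm the assumption holds up to a radius that stays between $3/4$ and $1$. On balls of the spectral norm the critical radius $\rho_m$ tends to zero, and $1/\rho_m=\frac2\pi\ln\ln m+O(1)$.

**Keywords:** Monotone operators, extended monotonicity, improper problems, matrix correction, harmonic functions on graphs.

## 1. INTRODUCTION

Let $X$ and $Y$ be real Banach spaces, let $U\subset X$ be a set of parameters and let $A:U\times Y\to Y^*$. The family $A$ is called *extended monotone over* $U$ if there is a mapping $B:U\times Y\to X^*$ such that

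$$\langle A(x,y)-A(x',y'),y-y'\rangle+\langle B(x,y)-B(x',y'),x-x'\rangle\ge0 \tag{1}$$

for all $x,x'\in U$ and $y,y'\in Y$. We call such a $B$ a *completion* of $A$.

For $U=X$ this is Assumption 1 of Popov [9]. (The two pairings are interchanged in print there, but the constructions of [9] require the form (1).) In that paper an equation $A(x,y)=0$, possibly unsolvable in $y$, is corrected by a choice of $x$. The optimal correction is approached through the systems $A(x,y)=0$, $\alpha B(x,y)+F(x)=0$ with $\alpha\to+0$. Thus $B$ enters the method, although it is not among the data of the problem. We ask when it exists and, in particular, how far the parameter may change the *matrix* of a linear equation.

Completions are known when the parameter only shifts the right-hand side linearly, and when $A$ is a partial gradient of a jointly convex or a concave-convex function [10]. Later work on eliminating $y$, such as [13], [6], starts from a given monotone pair. We know of no study of the existence of $B$.

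We give a general criterion for $\dim X<\infty$. We also show that finite-dimensional families affine in each argument lead to the model

$$A(H,y)=y+Hy, \tag{2}$$

where the parameter $H$ is a linear operator. For $\|H\|<1$ all these mappings are strongly monotone, so the only issue is the existence of $B$. Let $\rho_m$ be the supremum of those $\rho$ for which (2) is extended monotone over the real $m\times m$ matrices of spectral norm less than $\rho$. Our main result is

$$\frac2\pi\ln\ln m-4\ \le\ \frac1{\rho_m}\ \le\ \frac2\pi\ln\ln m+9\qquad(m\ge3). \tag{3}$$

So no radius serves all dimensions, but the loss is extremely slow. The left inequality is informative only for very large $m$. The completion behind the right inequality is obtained by compactness, not by a formula. The maximality hypothesis of [9], Assumption 2, is not considered here.

Several of the tools have known sources. The criterion combines the duality between expansive motions and stresses (see [12]) with a finite intersection argument familiar from monotone extension theory [2]. Lemma 1 is related to Kahan's logarithmic bound for matrices with real spectrum [5]. The pairing of Hilbert's matrix with a geometric sequence in Section 5 comes from counterexamples on commutators [7], [1]. A martingale relative of Lemma 2 is the estimate of matrix paraproducts, where the growth is logarithmic in the dimension [8].

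Notation and known facts are collected in Section 2. The criterion and the reduction to (2) occupy Section 3. Completions are obtained in Section 4, and Section 5 shows that their range is asymptotically the best possible.

## 2. NOTATION AND AUXILIARY FACTS

Except in Theorem 1, $Y$ is a nonzero real Hilbert space identified with its dual. The space $\mathcal L(Y)$ of bounded operators carries the operator norm. We write $M^s=(M+M^*)/2$ and $M^a=(M-M^*)/2$. For an operator $Z$ on a complex Hilbert space, $Z=\operatorname{Re}Z+\mathrm i\operatorname{Im}Z$ with self-adjoint $\operatorname{Re}Z$ and $\operatorname{Im}Z$.

A *network* is a finite family of nodes $p_j=(x_j,y_j)\in U\times Y$ with weights $\lambda_{jk}=\lambda_{kj}\ge0$. Its *loads* and its *action* are

$$\ell_j=\sum_k\lambda_{jk}(x_j-x_k),\qquad S=\sum_{j<k}\lambda_{jk}\langle A(p_j)-A(p_k),y_j-y_k\rangle .$$

The network is *balanced* if $\ell_j=0$ whenever $y_j\ne0$. Summing (1) with the weights $\lambda_{jk}$ gives, for every completion and every balanced network,

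$$S\ge-\sum_{j:\,y_j=0}\langle B(x_j,0),\ell_j\rangle . \tag{4}$$

We shall need five facts.

1. If $B$ completes $A$, the mapping $A_0:Y\to Y$ is monotone and $K:X\to Y$ is bounded and linear, then $B(x,y)-K^*y$ completes $A(x,y)+A_0(y)+Kx$. This is immediate from (1).

2. A normed space of dimension at most $n$ has a Euclidean norm $|\cdot|$ with $\|x\|\le|x|\le\sqrt n\,\|x\|$ [4].

3. A finite square matrix with entries $1/(j-k)$ off the diagonal and zeros on it has norm at most $\pi$ [3, Theorem 294].

4. A single-valued monotone mapping on an open subset of a finite-dimensional space is locally bounded and continuous almost everywhere [11, Chapter 12].

5. For a bounded operator $Z$ on a nonzero complex Hilbert space, the function $\zeta\mapsto\ln\|e^{\zeta Z}\|$ is continuous and subharmonic. If $\operatorname{Re}Z\le cI$, then $\|e^{tZ}\|\le e^{ct}$ for $t\ge0$.

## 3. THE CRITERION AND ITS FIRST CONSEQUENCES

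Inequality (4) turns out to contain all the obstructions.

**Theorem 1.** Let $\dim X<\infty$, let $U\subset X$ be open and convex, let $Y$ be any real Banach space and let $w:U\to[0,\infty)$. The family $A$ has a completion with $\|B(x,0)\|\le w(x)$ for all $x\in U$ if and only if

$$S\ge-\sum_j w(x_j)\|\ell_j\| \tag{5}$$

for every balanced network. If every $A(x,\cdot)$ is linear, then $A$ is extended monotone over $U$ if and only if $S\ge0$ for every balanced network.

**Proof:** Necessity of (5) follows from (4). Assume (5), and first fix finitely many distinct points $p_j$. Put $a_{jk}=\langle A(p_j)-A(p_k),y_j-y_k\rangle$ and consider the set of all vectors

$$\big(a_{jk}+\langle b_j-b_k,x_j-x_k\rangle-s_{jk}\big)_{j<k},$$

where $s_{jk}\ge0$, $b_j\in X^*$, and $\|b_j\|\le w(x_j)$ if $y_j=0$. This set is the sum of a compact convex set and a polyhedral cone, so it is closed and convex.

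Suppose that it does not contain zero. Then some linear functional $(\lambda_{jk})$ has a negative supremum on it. Finiteness of the supremum forces $\lambda_{jk}\ge0$, and $\ell_j=0$ for $y_j\ne0$. The supremum then equals $S+\sum w(x_j)\|\ell_j\|$, contrary to (5). Hence (1) and the required bounds can be satisfied on any finite set.

Next we attach a closed ball $C_p\subset X^*$ to each $p=(x,y)$. For $y=0$ take the ball of radius $w(x)$ about zero. For $y\ne0$ choose a basis $(e_k)$ of $X$ with $x\pm e_k\in U$, and call the points $(x\pm e_k,0)$ the companions of $p$. The inequalities (1) between $p$ and its companions, together with the bounds at the companions, bound all the numbers $\pm\langle B(p),e_k\rangle$ from above. So they confine $B(p)$ to some ball $C_p$.

By adjoining companions we see that any finitely many inequalities (1) have a solution in $\prod_pC_p$. Each inequality defines a closed subset of this compact product, so all of them have a common solution.

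In the linear case, replacing every $y_j$ by $ty_j$ multiplies $S$ by $t^2$ and leaves the right-hand side of (4) unchanged. Thus $S\ge0$ is necessary. Its sufficiency is the case $w=0$. ♦

Networks with four nodes already restrict the matrix considerably.

**Theorem 2.** Let $A(x,y)=M(x)y+f(x)$, with arbitrary $M:U\to\mathcal L(Y)$ and $f:U\to Y$, be extended monotone over an open convex set $U$.

1) If $U=X$, then $M$ is constant.

2) If $\langle M(x)e,e\rangle=0$ for some $x\in U$ and $e\in Y$, then $M(\cdot)e$ and $M(\cdot)^*e$ are constant on $U$.

**Proof:** Let $x,x'\in U$, $M=M(x)$ and $M'=M(x')$. Both operators are monotone by (1). Consider the path with nodes

$$(x-\tau(x'-x),0),\quad(x,ty),\quad(x',ty'),\quad(x'+\tau(x'-x),0)$$

and weights $1/\tau,\ 1,\ 1/\tau$, where $\tau>0$ is such that the end parameters lie in $U$. It is balanced. Dividing (4) by $t^2$ and letting $t\to\infty$, we get

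$$\langle M'y'-My,y'-y\rangle+\tau^{-1}\big(\langle My,y\rangle+\langle M'y',y'\rangle\big)\ge0 . \tag{6}$$

If $U=X$, let $\tau\to\infty$, put $y'=y+\varepsilon h$ and let $\varepsilon\to\pm0$. This gives $\langle(M'-M)y,h\rangle=0$ for all $y,h$, which is 1).

For 2), put $y=se$. The left-hand side of (6) is then affine in $s\in\mathbb R$, so its slope vanishes for every $y'$. This means that $M'^*e=-Me$, and hence $\langle M'e,e\rangle=0$. The symmetric parts of $M$ and $M'$ are positive semidefinite, so both annihilate $e$. Therefore $M'e=Me$ and $M'^*e=M^*e$. ♦

In particular, a matrix that is skew-symmetric at one point of $U$ must be constant. This applies to the saddle mapping of the Lagrangian of a linear program: its constraint matrix cannot be corrected under (1), even locally.

More generally, let $Y=\mathbb R^m$ and $0\in U$, and write $M(0)^s=L^*L$ with a surjective $L:\mathbb R^m\to\mathbb R^k$. By Theorem 2, the operator $M(x)-M(0)$ and its adjoint vanish on $\ker L$. Hence

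$$M(x)=M(0)^a+L^*(I+H(x))L$$

for some $k\times k$ matrices $H(x)$. The constant skew-symmetric term does not affect (1). If $M$ and $f$ are continuous and affine, Fact 1 and the substitution $z=Ly$ reduce the question to the family $z+H(x)z$ with $H$ linear. It remains to find how large $H(x)$ may be.

## 4. HOW TO GET A COMPLETION

For a Hilbert space of parameters there is an explicit formula.

**Theorem 3.** Let $X$ be a Hilbert space, let $H:X\to\mathcal L(Y)$ be linear with $\|H(x)\|\le\|x\|$, and let $A(x,y)=y+H(x)y$.

1) The family $A$ is extended monotone over the ball $\|x\|<\pi/(1+\pi)$.

2) Suppose also that $\dim X<\infty$, that every $H(x)$ is skew-symmetric and that $\|H(x)y\|=\|x\|\|y\|$ for all $x,y$. Then $A$ is extended monotone over an open convex set $U$ if and only if $U$ lies in a ball of radius $\pi$.

**Proof:** 1) Put $\theta=1/(1+\pi)$. For $\|x\|<\pi\theta$ define the smooth mappings

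$$\beta(x)=\frac{x}{2\|x\|}\tan\frac{\|x\|}{2\theta},\qquad \langle B(x,y),\xi\rangle=\langle\beta(x),\xi\rangle\|y\|^2-\tfrac12\langle H(\xi)y,y\rangle ,$$

with $\beta(0)=0$. The quadratic form of the derivative of $(B,A)$ in a direction $(\xi,\eta)$ is

$$\langle\eta+H(x)\eta,\eta\rangle+\big\langle H(\xi)^ay+2\langle\beta,\xi\rangle y,\eta\big\rangle+\langle\beta'\xi,\xi\rangle\|y\|^2 .$$

The first term is at least $\theta\|\eta\|^2$, and $H(\xi)^ay$ is orthogonal to $y$. Minimizing in $\eta$, we see that the form is at least

$$\Big(\langle\beta'\xi,\xi\rangle-\frac{\|\xi\|^2+4\langle\beta,\xi\rangle^2}{4\theta}\Big)\|y\|^2 .$$

The operator $\beta'(x)$ has the eigenvalue $(1+4\|\beta\|^2)/(4\theta)$ along $x$, and the eigenvalue $\|\beta\|/\|x\|\ge1/(4\theta)$ on the orthogonal complement. So the form is nonnegative, and (1) follows.

2) Here the first term of the form equals $\|\eta\|^2$. The same formula therefore works with $\theta=1$ and with $\beta$ centred at any point.

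Conversely, suppose that $U$ lies in no closed ball of radius $\pi$. By compactness, some finite subset of $U$ has a smallest enclosing ball of radius $R>\pi$. Its centre $c$ is a convex combination of points $c+R\xi_k\in U$ with $\|\xi_k\|=1$. If $\mu_k$ are the coefficients, then $\sum\mu_k\xi_k=0$. Fix a unit vector $y_0$ and consider the curves

$$x(t)=c+t\xi_k,\qquad y(t)=\varphi(t)e^{-tH(\xi_k)/2}y_0,\qquad \varphi(t)=\cos\frac{\pi t}{2R},\quad0\le t\le R .$$

Divide each curve into steps of length $\delta$ in $t$, and give these steps the weight $\mu_k/\delta$. Joining the curves at $(c,y_0)$ gives a balanced network. As $\delta\to0$ its action tends to

$$\sum_k\mu_k\int_0^R\big(\|\dot y\|^2+\langle H(\xi_k)y,\dot y\rangle\big)dt=\int_0^R\Big(\dot\varphi^2-\frac{\varphi^2}4\Big)dt=\frac{\pi^2-R^2}{8R}<0 .$$

By Theorem 1 there is no completion. ♦

Part 2) applies to multiplication by imaginary quaternions in $\mathbb R^4$. Over an open equilateral triangle with side $2\pi$ this family has no completion, although it has one over every chord.

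Part 1) shows that the critical radius of (2) in the Frobenius norm exceeds $3/4$. It is at most $1$, because $I+H$ must be monotone. For the spectral norm, part 1) gives only $\rho_m\ge\frac34m^{-1/2}$. The next lemma converts such a polynomial loss into a double logarithm.

**Lemma 1.** Let $Z$ be a bounded operator on a nonzero complex Hilbert space and let $R\ge1$. If $\|\operatorname{Re}Z\|\le1$ and $\|e^{\zeta Z}\|\le e^{4R}$ for $|\zeta|=R$, then $\|\operatorname{Im}Z\|\le\frac2\pi\ln R+7$.

**Proof:** By Fact 5, the function $g(\zeta)=\ln\|e^{\zeta Z}\|$ is subharmonic, and $g(\zeta)\le|\zeta|$ for real $\zeta$. In the upper half-disc of radius $R$, with $\zeta=te^{\mathrm i\vartheta}$, consider the nonnegative harmonic functions

$$h(\zeta)=\operatorname{Re}\zeta-\frac2\pi\operatorname{Im}\Big(\zeta\ln\frac\zeta R\Big)=t\Big(1-\frac{2\vartheta}\pi\Big)\cos\vartheta+\frac{2t}\pi\sin\vartheta\,\ln\frac Rt,$$

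$$\omega(\zeta)=\frac2\pi\arg\frac{R+\zeta}{R-\zeta}.$$

We have $h=|\zeta|$ on the closed diameter and $\omega=1$ on the open arc. The maximum principle gives $g\le h+4R\omega$, so

$$g(\mathrm i/2)\le\frac1\pi\ln(2R)+\frac{16R}\pi\arctan\frac1{2R}\le\frac1\pi\ln(2R)+\frac8\pi .$$

Write $Z=P+\mathrm iQ$ with $P,Q$ self-adjoint, and let $\Lambda$ be the largest point of the spectrum of $-Q$. For $s\ge0$ we have $\|e^{-sQ}\|=e^{s\Lambda}$ and $\|e^{\mathrm isZ}\|\le e^{s\Lambda}$. Since $\|P\|\le1$, the identity

$$e^{\mathrm iZ/2}-e^{-Q/2}=\int_0^{1/2}e^{-(1/2-s)Q}\,\mathrm iP\,e^{\mathrm isZ}\,ds$$

yields $\|e^{\mathrm iZ/2}\|\ge\frac12e^{\Lambda/2}$. Hence

$$\Lambda\le\frac2\pi\ln(2R)+\frac{16}\pi+2\ln2<\frac2\pi\ln R+7 .$$

The same argument applied to $-Z$ bounds the other end of the spectrum. ♦

For $n\ge3$ put $c_n=\frac2\pi\ln\ln n+8$. In a balanced network the parameter is a harmonic function at the nodes where $y_j\neq0$. The following estimate for such functions does not depend on the number of nodes.

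**Lemma 2.** Let $X\subset\mathcal L(Y)$ be a subspace of dimension at most $n$, where $n\ge3$. For every balanced network with nodes $(H_j,y_j)\in X\times Y$ and $\|H_j\|\le1$,

$$\Big|\sum_{j<k}\lambda_{jk}\langle H_jy_j-H_ky_k,y_j-y_k\rangle\Big|\le c_n\sum_{j<k}\lambda_{jk}\|y_j-y_k\|^2 .$$

**Proof:** For a function $u$ on the nodes and a pair $j<k$, write $\Delta u=u_j-u_k$ and $\widehat u=(u_j+u_k)/2$. The symbol $\sum\lambda$ denotes the weighted sum over all such pairs. Products obey the rule $\Delta(Tu)=\widehat T\Delta u+(\Delta T)\widehat u$. Let $|\cdot|$ and $(\cdot,\cdot)$ be the Euclidean norm and inner product on $X$ given by Fact 2.

We may assume that the graph of positive weights is connected and that some $y_j$ is nonzero. If no $y_j$ vanishes, then $\sum\lambda|\Delta H|^2=\sum_j(H_j,\ell_j)=0$. All $H_j$ then coincide and the claim is clear.

Otherwise let $\mathcal D$ consist of the functions $u$ from the nodes to the complexification of $Y$ such that $u_j=0$ whenever $y_j=0$. It is a Hilbert space under

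$$[u,v]=\sum\lambda\langle\Delta u,\Delta v\rangle .$$

We must prove that $|[Hy,y]|\le c_n[y,y]$, where $(Hy)_j=H_jy_j$.

*Step 1: the real part.* Let $T$ be either of the functions $T_j=H_j^s$ or $T_j=\mathrm iH_j^a$. Its values are self-adjoint contractions, and $\sum_k\lambda_{jk}(T_j-T_k)=0$ whenever $y_j\ne0$. For $u\in\mathcal D$ it follows that

$$2\operatorname{Re}\sum\lambda\langle(\Delta T)\widehat u,\Delta u\rangle=\sum_j\Big\langle\sum_k\lambda_{jk}(T_j-T_k)u_j,u_j\Big\rangle=0 .$$

Consequently

$$|\operatorname{Re}[Tu,u]|=\Big|\sum\lambda\langle\widehat T\Delta u,\Delta u\rangle\Big|\le[u,u]. \tag{7}$$

*Step 2: a Caccioppoli inequality.* Let $u\in\mathcal D$ and $\varphi_j=\|u_j\|$. Since the network is balanced,

$$0=\sum_j\varphi_j^2(H_j,\ell_j)=\sum\lambda\Big(\widehat{\varphi^2}\,|\Delta H|^2+2\widehat\varphi\,\Delta\varphi\,(\widehat H,\Delta H)\Big).$$

Here $\widehat{\varphi^2}\ge(\widehat\varphi)^2$, $|\widehat H|\le\sqrt n$ and $|\Delta\varphi|\le\|\Delta u\|$. The Cauchy–Schwarz inequality gives

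$$\sum\lambda(\widehat\varphi)^2|\Delta H|^2\le4n\,[u,u]. \tag{8}$$

*Step 3: the imaginary part.* Let $Z$ be the operator of multiplication by $T=\mathrm iH^a$ on $\mathcal D$. By (7), $\|\operatorname{Re}Z\|\le1$. For integers $q\ge0$ we have $\|\Delta(T^q)\|\le q\|\Delta T\|\le q|\Delta H|$, so

$$\|\Delta(T^qu)\|\le\|\Delta u\|+q\,\widehat\varphi\,|\Delta H| .$$

With (8) this gives $\|Z^q\|\le1+2q\sqrt n$. Therefore

$$\|e^{\zeta Z}\|\le e^{|\zeta|}\big(1+2\sqrt n\,|\zeta|\big)\le\sqrt n\,e^{3|\zeta|}.$$

Lemma 1 applies with $R=\ln n$ and yields $\|\operatorname{Im}Z\|\le c_n-1$.

Finally, the number $[H^ay,y]=-\mathrm i[Zy,y]$ is real, so its modulus is at most $(c_n-1)[y,y]$. By (7), $|[H^sy,y]|\le[y,y]$. Adding the two bounds completes the proof. ♦

**Theorem 4.** Let $X\subset\mathcal L(Y)$ be a subspace of dimension at most $n$, where $n\ge3$. Then the family (2) is extended monotone over $\{H\in X:\|H\|<1/c_n\}$.

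**Proof:** Given a balanced network over this ball, apply Lemma 2 to the operators $c_nH_j$. It shows that the action is nonnegative. Theorem 1 provides a completion. ♦

**Corollary 1.** Let $\dim X\le n$, where $n\ge3$. Let $A_0:Y\to Y$ be strongly monotone with constant $\mu>0$, and let $H:X\to\mathcal L(Y)$ and $K:X\to Y$ be linear. Then $A_0(y)+H(x)y+Kx$ is extended monotone over $\{x:\|H(x)\|<\mu/c_n\}$.

**Proof:** Let $B$ be given by Theorem 4 for the subspace $H(X)$. The functional $\xi\mapsto\langle B(H(x)/\mu,y),H(\xi)\rangle$ defines a completion of $\mu y+H(x)y$. Now use Fact 1 with the monotone mapping $A_0-\mu I$. ♦

## 5. SHARPNESS OF THE DOUBLE LOGARITHM

In this section $Y=\mathbb R^m$. We denote by $U_\rho$ the set of skew-symmetric matrices of spectral norm less than $\rho$. The space of skew-symmetric matrices is identified with its dual by the trace inner product.

**Lemma 3.** If (2) is extended monotone over $U_\rho$ and $0<\rho'<\rho$, then it has a continuous completion over $U_{\rho'}$ such that

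$$B(OHO^*,Oy)=O\,B(H,y)\,O^*\quad\text{for all orthogonal }O .$$

**Proof:** By Fact 4 we may convolve a monotone pair $(B,A)$ with a product of two even smooth probability densities of small support, one in $H$ and one in $y$. The result is continuous and monotone on $U_{\rho'}\times Y$. The convolution leaves $A$ unchanged, because $A$ is affine in each argument. So there is a continuous completion $B$.

Since $A(OHO^*,Oy)=OA(H,y)$, each mapping $O^*B(OHO^*,Oy)O$ is also a completion. Their average with respect to Haar measure has the required property. ♦

We shall test (1) on small rotations of one pair $(H_0,y_0)$. The rotations are chosen so that their total second-order effect on $H_0$ vanishes in one block and is spread thinly over many others.

**Theorem 5.** If $m\ge3$ and (2) is extended monotone over $U_\rho$, then $1/\rho\ge\frac2\pi\ln\ln m-4$.

**Proof:** Put $r=\lfloor\frac14\ln m\rfloor$. If $r<8$, the right-hand side is negative, so assume $r\ge8$. Put $N=\lceil4re^{2r}\rceil$. Then $r(N+1)\le e^{4r}\le m$. Split the first $r(N+1)$ coordinates into blocks $0,1,\dots,N$ of size $r$. All vectors and matrices below are extended by zero to the remaining coordinates.

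Fix $\sigma>0$ with $\sigma(1+1/r)<\rho$, and take $B$ from Lemma 3 with $\rho'>\sigma(1+1/r)$.

*Step 1: the matrices.* Let $J=\operatorname{diag}(e^1,\dots,e^r)$. Define skew-symmetric $r\times r$ matrices $G$ and $G'$ by

$$G_{jk}=\frac{\sigma}{\pi(k-j)},\qquad G'_{jk}=\frac{G_{jk}}{\cosh(j-k)}\qquad(j\ne k).$$

By Fact 3, $\|G\|\le\sigma$. The function $1/\cosh t$ is the Fourier transform of the probability density $1/(2\cosh(\pi s/2))$. So $G'$ is an average of the unitary conjugates $J^{\mathrm is}GJ^{-\mathrm is}$, and $\|G'\|\le\sigma$.

The matrix $V=JG'-GJ$ has the entries $V_{jk}=e^kG_{jk}\tanh(j-k)$. Hence $JV$ is symmetric. Also $\|V\|\le2\sigma e^r$.

Put $H_0=\operatorname{diag}(G',G,\dots,G)$. For $a=1,\dots,N$, let $\Xi_a$ be the skew-symmetric matrix whose only nonzero blocks are $J/\sqrt N$ in position $(a,0)$ and $-J/\sqrt N$ in position $(0,a)$. In this proof brackets denote commutators.

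The only nonzero blocks of $[\Xi_a,H_0]$ are $V/\sqrt N$ in position $(a,0)$ and $-V^*/\sqrt N$ in position $(0,a)$. Thus the skew-symmetric matrix

$$\Theta=\sum_{a=1}^N[\Xi_a,[\Xi_a,H_0]]$$

is block diagonal. Its block $0$ is $V^*J-JV=0$, and each of the blocks $1,\dots,N$ is $(VJ-JV^*)/N$. So $\|\Theta\|\le4\sigma e^{2r}/N\le\sigma/r$. Both $H_0$ and $H_0-\Theta$ therefore belong to $U_{\rho'}$.

*Step 2: two uses of monotonicity.* Let $y_0$ lie in block $0$ and put $b=B(H_0,y_0)$. Apply (1) to $(H_0,y_0)$ and $(OH_0O^*,Oy_0)$ with $O=e^{\varepsilon\Xi_a}$. By Lemma 3,

$$\langle(O-I)(y_0+H_0y_0),(O-I)y_0\rangle+\langle ObO^*-b,\,OH_0O^*-H_0\rangle\ge0 .$$

Divide by $\varepsilon^2$, let $\varepsilon\to0$ and sum over $a$. Since $[\Xi_a,\cdot\,]$ is skew-adjoint for the trace inner product, we obtain

$$\langle J(y_0+G'y_0),Jy_0\rangle-\langle b,\Theta\rangle\ge0 .$$

Applied to $(H_0,y_0)$ and $(H_0-\Theta,0)$, inequality (1) reads

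$$\|y_0\|^2+\langle b,\Theta\rangle\ge\langle B(H_0-\Theta,0),\Theta\rangle .$$

Adding these two inequalities eliminates $b$. The resulting left-hand side is a quadratic form in $y_0$ that is bounded below, and so it is nonnegative:

$$\|y_0\|^2+\|Jy_0\|^2+\langle JG'y_0,Jy_0\rangle\ge0 . \tag{9}$$

*Step 3: the test vector.* Take $y_0=J^{-1}v$ with $v=r^{-1/2}(1,\dots,1)$. Then $\|Jy_0\|=1$ and $\|y_0\|^2\le1/r$. The entries of $JG'J^{-1}$ are $(1+\tanh(j-k))G_{jk}$, and $G$ is skew-symmetric. Hence

$$\langle JG'y_0,Jy_0\rangle=-\frac{2\sigma}\pi\sum_{d=1}^{r-1}\Big(1-\frac dr\Big)\frac{\tanh d}d\le-\frac{2\sigma}\pi(\ln r-2).$$

Here we used $\sum_{d<r}(1/d-1/r)\ge\ln r-1$ and $\sum_{d\ge1}(1-\tanh d)\le\sum_{d\ge1}2e^{-2d}<1$.

Now (9) gives $\frac{2\sigma}\pi(\ln r-2)\le1+1/r$. Letting $\sigma$ increase to $\rho/(1+1/r)$, we find

$$\frac1\rho\ge\frac2\pi\,\frac{\ln r-2}{(1+1/r)^2}\ge\frac2\pi(\ln r-3).$$

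Since $r\ge\frac18\ln m$ and $\frac2\pi(\ln8+3)<4$, the theorem follows. ♦

**Corollary 2.** The estimate (3) holds. In particular, $\rho_m\ln\ln m\to\pi/2$.

**Proof:** For the right inequality, use Theorem 4 with $n=m^2$. For the left one, restrict a completion to the skew-symmetric matrices and use Theorem 5. ♦

It follows that the constant $c_n$ in Lemma 2 is also optimal up to a bounded additive term. Two further consequences concern the verification of (1) in general.

**Corollary 3.** 1) For every $k\ge1$ there are $m$ and $\rho>0$ such that (2) has no completion over the spectral ball $\{H\in\mathbb R^{m\times m}:\|H\|<\rho\}$, but has one over every $k$-dimensional affine section of this ball.

2) There are a reflexive space $X$, a Hilbert space $Y$ and a linear mapping $H:X\to\mathcal L(Y)$ with $\|H(x)\|\le\|x\|$ such that $y+H(x)y$ is not extended monotone over any neighbourhood of zero.

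**Proof:** 1) Take $\rho=1/c_{k+2}$. Every such section lies in a subspace of dimension at most $k+1$, so Theorem 4 applies to it. By Corollary 2, $\rho_m<\rho$ for large $m$.

2) Let $X$ be the $\ell^2$-sum of the spaces $\mathbb R^{m\times m}$, $m\ge3$, with their spectral norms. Let $Y$ be the $\ell^2$-sum of the spaces $\mathbb R^m$, and let $H(x)$ act block-diagonally. A completion over a ball of radius $\rho>0$ would restrict to each block and give $\rho\le\rho_m$ for all $m$. This contradicts Corollary 2. ♦

Thus Theorem 3 does not extend, with any positive radius, from Hilbert parameter spaces to the reflexive spaces allowed in [9].
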